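\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\hMMD}{\widehat{\mathrm{MMD}}{}^2}
\newcommand{\eps}{\varepsilon}

\title{Recursive Accumulation for MMD in Any Dimension: Admissible Kernels, the Optimal Number of Sweeps, and Quasi-Linear Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the univariate Laplace kernel, one sweep of prefix and suffix accumulators yields the Maximum Mean Discrepancy (MMD) and its unbiased variance estimator. We determine how far this principle extends among Gaussian scale mixtures on $\R^d$, allowing any fixed number of sweeps along data-dependent orders or trees. Exact evaluation is possible only when $d=1$ and the kernel is an exponential polynomial. Evaluation with bounded relative error is possible if and only if the spectral density is doubling. This includes all Mat\'ern kernels and excludes the Gaussian kernel. In the doubling case, $d+1$ sweeps with $O(\log^d(1/\eps))$ accumulators achieve relative error $\eps$ for all pairs of distributions at once. For Mat\'ern kernels with $d\ge2$, the number $d+1$ is optimal. The construction gives a fixed kernel whose MMD statistic and unbiased variance estimator are computed exactly in $O(N\log N)$ operations for polynomially separated data, in every fixed dimension.
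\end{abstract}

\section{Introduction}

The MMD compares two distributions through their embeddings in a reproducing kernel Hilbert space \cite{gretton}. Its usual estimator and the variance estimator attached to it involve all pairs among $N$ observations. For the Laplace kernel on the line, Bodenham and Kawahara \cite{bodenham} obtained the statistic by sorting and one recursion. Zhong, Yang, Gong and Fu \cite{zhong} obtained the unbiased variance estimator, for unequal sample sizes, from prefix and suffix accumulators. They name broader classes of shift-invariant kernels and high-dimensional data as the next steps.

The known extensions have different limitations. Exact recursions cover exponential polynomials on the line \cite{hofmeyr}. They also cover coordinatewise products, at cost $O(N\log^{d-1}N)$ for $d\ge2$ \cite{langrene,choi}, but these products are not rotation invariant. Random features \cite{zhao} have finite rank, so they assign zero discrepancy to some distinct distributions. Multipole methods \cite{greengard} control absolute error, whereas the MMD is a small difference of large sums. Sparse Cholesky factorization \cite{schaefer} treats elliptic Green's functions on well-distributed points. These results leave open which kernels accumulators can handle at all, and how many passes they need.

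We answer these questions for radial kernels, with error measured \emph{relative} to the MMD itself. Theorem~\ref{main} characterizes the kernels that admit exact evaluation and those that admit relative approximation. It shows that $d+1$ sweeps suffice for the latter, and that $d$ sweeps do not suffice for the Laplace or any other Mat\'ern kernel when $d\ge2$. Theorem~\ref{alg} extends the quasi-linear variance computation of \cite{zhong} to the resulting kernels. Theorem~\ref{stat} shows that the new statistic reproduces the original one in relative mean square, for all distributions and sample sizes.

Several ingredients are classical. Shifted families of cubes appear in Ostrand's covering argument \cite{ostrand} and in Chan's shifted quadtrees \cite{chan}. Multilevel norm equivalences underlie \cite{bpx,opfer}. Our algorithm follows the pattern of multipole methods and well-separated pair decompositions \cite{greengard,callahan}. The count $d+1$ has a topological precedent in Sternfeld's work on superpositions through dendrites \cite{sternfeld}. To our knowledge, the characterization, the sharp count for kernels, and the relative-error guarantee for arbitrary distributions are new.

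Section~\ref{s2} fixes the notation and the model. Section~\ref{s3} states the main theorem and gives the construction and the algorithm. Section~\ref{s4} proves the lower bounds. Two analytic lemmas are proved in the appendices.

\section{Background}\label{s2}

\subsection{Maximum Mean Discrepancy and radial kernels}

For a bounded positive semidefinite kernel $K$ and finite signed measures $a,b$, write $\langle a,b\rangle_K=\iint K\,da\,db$ and $\|a\|_K^2=\langle a,a\rangle_K$. Then $\MMD_K(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|_K$. Given independent samples of sizes $n$ and $m$, with $N=n+m$, the unbiased estimator is
\[
\hMMD_K=\frac{\sum_{i\ne i'}K(x_i,x_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}K(y_j,y_{j'})}{m(m-1)}-\frac{2\sum_{i,j}K(x_i,y_j)}{nm}.
\]

Throughout, $k$ is a \emph{radial kernel} on $\R^d$, meaning
\begin{equation}\label{mix}
k(x,y)=\varphi(|x-y|)=\int_0^\infty e^{-|x-y|^2/(2\sigma^2)}\,\mu(d\sigma)
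\end{equation}
for a probability measure $\mu$ on $(0,\infty)$. Up to additive and multiplicative constants, these are all the nonconstant continuous profiles that are positive definite in every dimension \cite{schoenberg}. With $\hat a(\xi)=\int e^{-i\xi\cdot x}a(dx)$,
\begin{equation}\label{spec}
\|a\|_k^2=(2\pi)^{-d/2}\int|\hat a(\xi)|^2S(|\xi|)\,d\xi,\qquad S(t)=\int\sigma^de^{-\sigma^2t^2/2}\mu(d\sigma).
\end{equation}
The spectral density $S$ is positive and decreasing, and $S(t)\le C_dt^{-d}$. The kernel is strictly positive definite, and it is real analytic off the diagonal. We call $S$ \emph{doubling} if
\[
\Gamma:=\sup_{t>0}S(t)/S(2t)<\infty .
\]

Mat\'ern kernels have $S(t)\propto(c+t^2)^{-\nu-d/2}$, which is doubling. The Laplace kernel is the case $\nu=1/2$. The kernels $e^{-|x-y|^\alpha}$ with $0<\alpha<2$ also have doubling $S$, since $S$ is bounded and $S(t)\sim ct^{-d-\alpha}$ \cite{blumenthal}. A doubling density has a polynomial lower bound at infinity. Hence infinitely differentiable kernels, such as the Gaussian and the inverse multiquadric, never have doubling $S$.

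\subsection{Variance of the unbiased estimator}

Let $\Delta$ be the difference of the two mean embeddings, and let $C_{\mathbb P},C_{\mathbb Q}$ be the covariance operators. The variance of the estimator is $V_1+V_2$, where \cite{zhong}
\begin{align*}
V_1&=4\langle\Delta,\Sigma\Delta\rangle,\qquad \Sigma=C_{\mathbb P}/n+C_{\mathbb Q}/m,\\
V_2&=\frac{2\|C_{\mathbb P}\|_{\rm HS}^2}{n(n-1)}+\frac{2\|C_{\mathbb Q}\|_{\rm HS}^2}{m(m-1)}+\frac{4\langle C_{\mathbb P},C_{\mathbb Q}\rangle_{\rm HS}}{nm}.
\end{align*}
For $n,m\ge4$, Section 3.1 of \cite{zhong} gives an unbiased estimator $\widehat V_K$. It is computed in $O(N)$ operations from the row sums, column sums and Frobenius norms of the three Gram blocks $\mathbf{XX},\mathbf{YY},\mathbf{XY}$. The diagonals of the first two blocks are omitted.

\subsection{Sweeps}

Let $Z$ be a finite set. Consider a tree whose leaves are the points of $Z$ and whose other vertices have degree three. Deleting an edge divides $Z$ into two \emph{sides}, which form a \emph{cut} $(L,R)$. A \emph{sweep matrix of width $r$} is a positive semidefinite matrix $A$, indexed by $Z$, for which some such tree satisfies
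\[
\operatorname{rank}A[L,R]\le r\quad\text{for every cut }(L,R).
\]
This is the rank condition behind rank-width \cite{oum} and hierarchically semiseparable matrices \cite{chandra}. It holds whenever $Aw$ is computed by a linear recursion on the tree that sends at most $r$ numbers across each edge in each direction. A sorted list is a special tree, and the recursion of \cite{zhong} has width one.

Let $0\le\eps<1$. We say that $k$ is \emph{$\eps$-representable by $q$ sweeps} if there is an $r$ with the following property. For every finite $Z\subset\R^d$, with Gram matrix $G$, there are sweep matrices $A_1,\dots,A_q$ of width $r$ such that
\begin{equation}\label{rep}
(1-\eps)G\preceq A_1+\dots+A_q\preceq(1+\eps)G .
\end{equation}
The trees and the matrices may depend on $Z$ in any way. After rescaling, any two-sided bound by constant factors takes the form \eqref{rep}.

\section{Admissible kernels and accelerated computation}\label{s3}

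\subsection{Characterization of the admissible kernels}

\begin{theorem}\label{main}
Let $k$ be a radial kernel on $\R^d$.
\begin{enumerate}
\item[(a)] The kernel is $0$-representable by finitely many sweeps if and only if $d=1$ and $\varphi$ is an exponential polynomial. One sweep then suffices.
\item[(b)] The kernel is $\eps$-representable by finitely many sweeps for some $\eps<1$ if and only if $S$ is doubling. In that case, for each $\eps\in(0,1/2]$ there are continuous positive semidefinite kernels $\kappa_0,\dots,\kappa_d$ whose sum $K$ satisfies
\begin{equation}\label{rel}
(1-\eps)\|a\|_k^2\le\|a\|_K^2\le(1+\eps)\|a\|_k^2
\end{equation}
for all finite signed measures $a$. Every Gram matrix of each $\kappa_j$ is a sweep matrix of width at most $C_{d,\Gamma}\log^d(1/\eps)$.
\item[(c)] Let $d\ge2$, and suppose that $S(t)\sim ct^{-d-2\nu}$ as $t\to\infty$, with $c,\nu>0$. There is $\eps_0=\eps_0(d,\nu)>0$ such that $k$ is not $\eps$-representable by $d$ sweeps for any $\eps<\eps_0$.
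\end{enumerate}
\end{theorem}

The positive half of (a) is known \cite{hofmeyr}. If $\varphi$ is an exponential polynomial, then $\varphi(y-x)$ is a finite sum of products $f(x)g(y)$, so the sorted order has bounded width. We prove the positive half of (b) next, and the negative statements in Section~\ref{s4}.

\subsection{Construction of $d+1$ sweeps}

Assume that $S$ is doubling. Fix an integer $w>d$ with $16^w\ge2\Gamma$. In this subsection, constants depend only on $d$ and $\Gamma$.

Put $g(z)=(2/\pi)^{d/4}e^{-|z|^2}$ and $g_{u,\sigma}(x)=\sigma^{-d/2}g((x-u)/\sigma)$. Then \eqref{mix} becomes
\begin{equation}\label{feat}
k(x,y)=\iint g_{u,\sigma}(x)g_{u,\sigma}(y)\,du\,\mu(d\sigma).
\end{equation}
We shall replace each feature $g_{u,\sigma}$ by a polynomial supported on one cube.

Let $B=d+2$ and $s_\ell=B^{-\ell}$ for $\ell\in\mathbb Z$. For $0\le j\le d$, let $\mathcal D_{j,\ell}$ consist of the cubes
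\[
s_\ell\Bigl(v+\tfrac{j}{d+1}(1,\dots,1)+[0,1)^d\Bigr),\qquad v\in\mathbb Z^d .
\]
For fixed $j$ these partitions are nested, because $Bj/(d+1)=j+j/(d+1)$.

Fix a point $u$ and a level $\ell$. Each coordinate of $u$ is at distance less than $s_\ell/(2d+2)$ from a dividing hyperplane for at most one $j$. There are $d$ coordinates and $d+1$ values of $j$. So for some $j$, the point $u$ is at distance at least $s_\ell/(2d+2)$ from the boundary of its cube in $\mathcal D_{j,\ell}$.

Let $\Lambda\ge1$ be a parameter. Given $(u,\sigma)$, choose $\ell$ with $\Lambda\sigma\le s_\ell<B\Lambda\sigma$, and choose the least $j$ as above. Let $Q(u,\sigma)\in\mathcal D_{j,\ell}$ be the cube containing $u$.

\begin{lemma}\label{poly}
There are an integer $p\le C\Lambda^2$ and functions $f_{u,\sigma}\in C^{2w}(\R^d)$, measurable in $(u,\sigma)$, with the following properties. The function $f_{u,\sigma}$ vanishes outside $Q(u,\sigma)$. On that cube it is a polynomial of degree at most $p$ in each coordinate. The error $e_{u,\sigma}=g_{u,\sigma}-f_{u,\sigma}$ satisfies, with $\delta=Ce^{-c\Lambda^2}$,
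\[
\sigma^{|\alpha|}|\partial^\alpha e_{u,\sigma}(x)|\le\delta\,\sigma^{-d/2}\bigl(1+|x-u|/\sigma\bigr)^{-d-1},\qquad|\alpha|\le2w .
\]
The construction commutes with translations by $s_\ell\mathbb Z^d$.
\end{lemma}

The proof is in Appendix~\ref{appA}. Define $\kappa_j$ by \eqref{feat}, with $f$ in place of $g$ and with the integral restricted to the pairs $(u,\sigma)$ assigned to $j$. Let $K=\sum_j\kappa_j$.

\begin{proposition}\label{norm}
For every finite signed measure $a$, we have $\bigl|\|a\|_K-\|a\|_k\bigr|\le C\delta\|a\|_k$.
\end{proposition}

\begin{proof}
By the triangle inequality in $L^2(du\,\mu(d\sigma))$, it suffices to show that
\[
\iint\Bigl|\int e_{u,\sigma}\,da\Bigr|^2du\,\mu(d\sigma)\le C\delta^2\|a\|_k^2 .
\]
Let $v_\sigma\in L^2(\R^d)$ have Fourier transform $(1+\sigma^2|\xi|^2)^{-w}\hat a(\xi)$. Then
\[
\int e_{u,\sigma}\,da=\int\bigl[(1-\sigma^2\nabla^2)^we_{u,\sigma}\bigr](x)\,v_\sigma(x)\,dx .
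\]
Lemma~\ref{poly} bounds this by the convolution of $|v_\sigma|$ with a function of $L^1$ norm $C\delta\sigma^{d/2}$, evaluated at $u$. Young's inequality and Plancherel's theorem give
\[
\int\Bigl|\int e_{u,\sigma}\,da\Bigr|^2du\le C\delta^2\int|\hat a(\xi)|^2\,\frac{\sigma^d}{(1+\sigma^2|\xi|^2)^{2w}}\,d\xi .
\]
For $y\ge0$ we have $(1+y^2)^{-2w}\le C\sum_{i\ge0}16^{-wi}e^{-(2^{-i}y)^2/2}$. To see this, keep only the least $i$ with $y\le2^i$. Consequently,
\[
\int\frac{\sigma^d\,\mu(d\sigma)}{(1+\sigma^2t^2)^{2w}}\le C\sum_{i\ge0}16^{-wi}S(2^{-i}t)\le CS(t)\sum_{i\ge0}(\Gamma/16^w)^i\le2CS(t).
\]
The claim now follows from \eqref{spec}.
\end{proof}

Taking $\Lambda^2=C\log(1/\eps)$ gives \eqref{rel} and $p=O(\log(1/\eps))$. Each $\kappa_j$ is bounded and continuous, since $\|a\|_{\kappa_j}\le2\|a\|_k$ for point masses and their differences.

\begin{proposition}
Every Gram matrix of $\kappa_j$ is a sweep matrix of width $(p+1)^d$.
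\end{proposition}

\begin{proof}
Intersect $Z$ with the cubes of $\bigcup_\ell\mathcal D_{j,\ell}$. The resulting sets, together with $Z$, form a rooted tree under inclusion. Make this tree binary by grouping children, and suppress the root.

Every cut then has a side $E$ of one of two kinds. In the first kind, no cube meets both $E$ and $Z\setminus E$, and the block is zero. In the second kind, $E$ is the intersection of $Z$ with a union of children of one cube $Q$. Then a cube that meets both $E$ and $Z\setminus E$ must contain $Q$. For $y\in Z\setminus E$, the function $\kappa_j(\cdot,y)$ therefore agrees on $E$ with a polynomial of degree at most $p$ in each coordinate. These polynomials form a space of dimension $(p+1)^d$.
\end{proof}

This proves the positive half of Theorem~\ref{main}(b).

\subsection{Accelerated computation of the statistic and its variance}

Suppose also that $S$ is bounded, as it is for Mat\'ern kernels. Split $S=S_0+S_1$ according to whether $\sigma\le\sigma_0$ or $\sigma>\sigma_0$. Comparing both integrands with $e^{-\sigma_0^2t^2/2}$ gives $S_1(t)/S_0(t)\le S_1(0)/S_0(0)$. This ratio tends to zero as $\sigma_0\to\infty$. We may therefore discard all features with large $\sigma$ and still have \eqref{rel}. The kernel $K$ then has a coarsest level $\ell_0$, which depends only on $k$ and $\eps$.

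The contributions of the cubes in $\mathcal D_{j,\ell}$ are translates of one polynomial kernel. Its coefficients do not depend on the data, and we regard them as tabulated. We count arithmetic operations, comparisons and floor operations.

\begin{theorem}\label{alg}
Let $S$ be bounded and doubling, and let $n,m\ge4$. Suppose that the pooled points have mutual distances at least $\eta>0$, and put $H=1+\log_+(s_{\ell_0}/\eta)$. Then $\hMMD_K$ and $\widehat V_K$ can be computed exactly in
\[
O\bigl(N\log N+NH\log^{O(d)}(1/\eps)\bigr)
\]
operations, with $O(N\log^{O(d)}(1/\eps))$ memory. The implied factors depend only on $d$ and $\Gamma$.
\end{theorem}

\begin{proof}
Call the half-open cubes of the lattice $\frac{s_\ell}{d+1}\mathbb Z^d$ the \emph{cells} of level $\ell$. These partitions are nested. Each cell lies in one cube of every $\mathcal D_{j,\ell'}$ with $\ell'\le\ell$. Hence $K_{\le\ell}$, the contribution of all levels up to $\ell$, is a polynomial on each product of two level-$\ell$ cells.

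Call two cells \emph{neighbours} if their lattice indices differ by at most $d$ in every coordinate. Cells in a common cube of their level are neighbours, and parents of neighbours are neighbours.

For distinct points $x,y$, let $\ell\ge\ell_0$ be the first level at which their cells $E,E'$ are not neighbours. This happens within $O(H)$ levels. No cube of level $\ell$ or finer meets both cells. Thus $K=K_{\le\ell-1}$ on $E\times E'$, and this is zero if $\ell=\ell_0$.

The blocks $E\times E'$ with $\ell>\ell_0$ therefore partition all remaining ordered pairs. Each cell belongs to $O_d(1)$ blocks, since the parents of $E$ and $E'$ are neighbours. On each block, $K$ and $K^2$ are polynomials of degree at most $2p$ in each coordinate. The contribution of a block to the row sums and Frobenius norms is thus determined by moments of the $\mathbf X$-points and $\mathbf Y$-points in its two cells.

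Algorithm~\ref{algo} accumulates these contributions. Each level has at most $N$ occupied cells and costs $Np^{O(d)}$ operations. Only two levels are stored at a time.
\end{proof}

\begin{algorithm}
\caption{Exact $\hMMD_K$ and unbiased variance in $\R^d$}\label{algo}
\begin{algorithmic}[1]
\State Sort the occupied cells of level $\ell_0$ and list the neighbouring pairs
\State Store the polynomial $K_{\le\ell_0}$ for each neighbouring pair
\For{$\ell=\ell_0+1,\ell_0+2,\dots$ until no two points are in neighbouring cells}
\State Subdivide the occupied cells and compute their $\mathbf X$- and $\mathbf Y$-moments
\For{each pair $E,E'$ of occupied cells with neighbouring parents}
\State Re-expand the polynomial of the parents on $E\times E'$
\If{$E,E'$ are neighbours} add level $\ell$ and store the polynomial
\Else\ add the block to the row sums and Frobenius norms
\EndIf
\EndFor
\EndFor
\State \Return $\hMMD_K$ and $\widehat V_K$, by the formulas of \cite{zhong}
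\end{algorithmic}
\end{algorithm}

For fixed $k,d,\eps$, the cost is $O(N\log N)$ whenever $\eta\ge N^{-O(1)}$. The same bound holds in expectation if two independent draws from $(\mathbb P+\mathbb Q)/2$ are within distance $t$ with probability $O(t^\gamma)$ for some $\gamma>0$. Indeed, a union bound over pairs then gives $\mathbb EH=O(\log N)$.

The kernel $K$ does not depend on the data, so both outputs are exactly unbiased for their targets under $K$. Replacing $k$ by $K$ also changes the statistic very little, even under the null hypothesis.

\begin{theorem}\label{stat}
If \eqref{rel} holds, then for all $\mathbb P,\mathbb Q$ and all $n,m\ge2$,
\[
\mathbb E\bigl(\hMMD_K-\hMMD_k\bigr)^2\le3\eps^2\,\mathbb E\bigl(\hMMD_k\bigr)^2 .
\]
\end{theorem}

\begin{proof}
Let $\phi$ be the feature map of $k$. By \eqref{rel}, $K(x,y)-k(x,y)=\langle\phi(x),T\phi(y)\rangle$ for a self-adjoint operator $T$ with $\|T\|\le\eps$. Put $\theta=\|\Delta\|^2$. By the Hoeffding decomposition, the left side of the claim equals
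\begin{multline*}
\langle\Delta,T\Delta\rangle^2+4\langle T\Delta,\Sigma T\Delta\rangle\\
+\frac{2\operatorname{tr}(TC_{\mathbb P}TC_{\mathbb P})}{n(n-1)}+\frac{2\operatorname{tr}(TC_{\mathbb Q}TC_{\mathbb Q})}{m(m-1)}+\frac{4\operatorname{tr}(TC_{\mathbb P}TC_{\mathbb Q})}{nm}.
\end{multline*}
The first term is at most $\eps^2\theta^2$. Since $2\|\Sigma\|_{\rm HS}^2\le V_2$, the second is at most $4\eps^2\theta\|\Sigma\|_{\rm HS}\le\eps^2(2\theta^2+V_2)$. The next two sum to at most $\eps^2V_2$. The last is at most $4\eps^2\|C_{\mathbb P}\|_{\rm HS}\|C_{\mathbb Q}\|_{\rm HS}/(nm)\le\eps^2V_2$. Finally, $\mathbb E(\hMMD_k)^2=\theta^2+V_1+V_2$.
\end{proof}

For a Mat\'ern kernel, $\mu$ has a Gaussian tail, so $s_{\ell_0}=O(\log(1/\eps))$. The choice $\eps=1/\log N$ then gives vanishing relative error at cost $N\log N\,(\log\log N)^{O(d)}$ for polynomially separated data.

\section{Limits of recursive accumulation}\label{s4}

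\subsection{From finite trees to closed sets}

Suppose that $k$ is $\eps$-representable by $q$ sweeps of width $r$. Let $X=[0,1]^d$ and $Z_i=X\cap2^{-i}\mathbb Z^d$. Choose matrices $A_{j,i}$ and trees $T_{j,i}$ as in \eqref{rep} for $Z_i$.

Since $0\preceq A_{j,i}\preceq2G$, the Cauchy--Schwarz inequality gives
\[
|A_{j,i}(x,y)-A_{j,i}(x',y)|\le2\|\delta_x-\delta_{x'}\|_k .
\]
The entries are therefore bounded and equicontinuous. Along a subsequence, they converge uniformly to continuous kernels $\kappa_j$ on $X$. Their sum $K$ satisfies \eqref{rel} for all finite signed measures on $X$.

A \emph{limit cut} for $j$ is a Hausdorff limit $(L,R)$ of cuts of $T_{j,i}$ along a further subsequence. Its two sides are closed and cover $X$, and they may overlap. The kernel $\kappa_j$ has rank at most $r$ on $L\times R$, because vanishing of minors passes to the limit. A diagonal argument shows that Hausdorff limits of limit cuts are limit cuts.

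\begin{lemma}\label{large}
There are closed sets $U,V\subset X$, each of volume at least $3^{-q}$, such that $K$ has rank at most $qr$ on $U\times V$.
\end{lemma}

\begin{proof}
Given a set $W$ of at least two leaves, some cut has at least $|W|/3$ points of $W$ on each side. Otherwise, orient each edge towards the side holding more than $2|W|/3$ of them. The orientation has a sink, which can be neither a leaf nor a vertex of degree three.

Start with $U=V=Z_i$, and treat $j=1,\dots,q$ in turn. Choose a cut of $T_{j,i}$ that is balanced in this sense for $U$. One side contains at least half of $V$. Keep that part of $V$, and keep the part of $U$ on the other side.

The final sets each contain at least $3^{-q}|Z_i|$ points, and each $A_{j,i}[U,V]$ has rank at most $r$. Pass to Hausdorff limits. The volume bounds follow from the portmanteau theorem.
\end{proof}

\subsection{Exact evaluation}

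\begin{proof}[Proof of necessity in Theorem~\ref{main}(a)]
Here $K=k$. By Lemma~\ref{large}, the determinant $\det[k(x_i,y_j)]_{i,j\le qr+1}$ vanishes on a set of positive measure. It is analytic on the open set where $x_i\ne y_j$ for all $i,j$.

If $d\ge2$, that open set is connected and dense. The determinant then vanishes everywhere by continuity. Taking distinct $x_i$ and $y_i=x_i$ contradicts strict positive definiteness.

If $d=1$, choose disjoint intervals that meet $U$ and $V$, respectively, in positive measure. By symmetry and analyticity, the determinant vanishes whenever every $x_i$ is less than every $y_j$. So the functions $t\mapsto\varphi(t+s)$, $s>0$, span a finite-dimensional space on $(0,\infty)$. This space is closed under differentiation. Its elements therefore solve a linear differential equation with constant coefficients, and $\varphi$ is an exponential polynomial.
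\end{proof}

\subsection{Necessity of the doubling condition}

Let $\Pi_D$ denote the polynomials of total degree at most $D$. We use the following fact. If $U$ lies in a fixed cube and its volume is bounded below, then $\|v\|_{L^2(U)}$ is uniformly equivalent to any fixed norm on $\Pi_D$. This follows from compactness of the unit sphere in $\Pi_D$, since nonzero polynomials vanish only on null sets.

\begin{proof}[Proof of necessity in Theorem~\ref{main}(b)]
Choose $D$ with $\dim\Pi_D>qr$. Constants below depend only on $d,q,r,\eps$. We identify a function in $L^2(X)$ with the measure having that density. Put
\[
I_0=\int_{|\xi|\le1}|\xi|^{2D}S(|\xi|)\,d\xi,\qquad I_1=\int_{|\xi|\le1}|\xi|^{2D+2}S(|\xi|)\,d\xi+S(1).
\]
We first show that $I_0\le CI_1$.

If $a\in L^2(X)$ is orthogonal to $\Pi_D$, then $|\hat a(\xi)|\le C|\xi|^{D+1}\|a\|_2$. Use this for $|\xi|\le1$, and use monotonicity of $S$ with Plancherel's theorem for $|\xi|>1$. The result is
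\begin{equation}\label{small}
\|a\|_K^2\le CI_1\|a\|_2^2 .
\end{equation}

Now let $v\in\Pi_D$, restricted to $X$, with $\|v\|_2=1$. The moments of $v$ of order at most $D$ define a norm on $\Pi_D$. Taylor expansion of $\hat v$ thus gives $\int_{|\xi|\le t}|\hat v|^2\ge ct^{2D+d}$ for small $t$. By monotonicity in $t$, the same holds for all $t\le1$ with a smaller $c$. On the unit ball, $S(|\xi|)$ is a positive mixture of indicators of balls. Hence
\begin{equation}\label{big}
\|v\|_K^2\ge cI_0 .
\end{equation}

Take $U,V$ from Lemma~\ref{large}. For $v\in\Pi_D$, let $v_U$ be the unique function of the form $\mathbf 1_Uv'$, $v'\in\Pi_D$, whose orthogonal projection onto $\Pi_D$ in $L^2(X)$ is $v$. It depends linearly on $v$. The fact above gives $\|v_U\|_2\le C\|v\|_2$. Define $v_V$ in the same way.

The bilinear form $(v,v')\mapsto\langle v_U,v'_V\rangle_K$ has rank at most $qr$. So some $v$ with $\|v\|_2=1$ satisfies $\langle v_U,v_V\rangle_K=0$. By \eqref{small}, both $v_U-v$ and $v_V-v$ have $K$-norm at most $\tau=C\sqrt{I_1}$. Therefore
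\[
0\ge\|v\|_K^2-2\tau\|v\|_K-\tau^2,
\]
and $\|v\|_K\le3\tau$. Together with \eqref{big}, this proves $I_0\le CI_1$.

Every dilation of $k$ is representable with the same $q,r,\eps$. We may therefore apply this inequality to $t\mapsto S(A\lambda t)$ for any $\lambda>0$ and $A\ge2$. For this density, monotonicity gives
\[
I_0\ge cA^{-2D-d}S(\lambda),\qquad I_1\le(2/A)^2I_0+CS(2\lambda).
\]
Fix $A$ large enough to absorb the term $(2/A)^2I_0$. Then $S(\lambda)\le CS(2\lambda)$ for every $\lambda>0$.
\end{proof}

\subsection{Necessity of $d+1$ sweeps}

The plan is to find two sets that lie on opposite sides of a cut of every tree, yet approach each other at arbitrarily small scales. We call a compact connected set with more than one point a \emph{continuum}.

\begin{lemma}\label{split}
For every continuum $Y\subset X$ and every $j$, there is a limit cut $(L,R)$ for $j$ such that $Y\cap L$ and $Y\cap R$ both have nonempty interior relative to $Y$.
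\end{lemma}

\begin{proof}
Suppose not. Let $W_i$ be the set of points of $Z_i$ within distance $\sqrt d\,2^{-i}$ of $Y$. Fix $0<\gamma<\operatorname{diam}(Y)/3$. Call a side $E$ of $T_{j,i}$ \emph{dense} if every point of $Y$ is within $\gamma$ of $E\cap W_i$.

For large $i$, the complement of a leaf is dense and a single leaf is not. An inclusion-minimal dense side $E_i$ is therefore the union of two sides $E_i^1,E_i^2$ that are not dense. Pass to a subsequence along which the three cuts converge. We may also assume that $E_i^h\cap W_i$ converges to a closed, possibly empty, set $F^h\subset Y$, for $h=1,2$.

We have $F^h\ne Y$, since $E_i^h$ is not dense. The limit of the side opposite to $E_i^h$ contains the nonempty relatively open set $Y\setminus F^h$. By our supposition, $F^h$ has empty interior in $Y$. Hence $F^1\cup F^2$ is nowhere dense in $Y$, and the limit of the side opposite to $E_i$ contains all of $Y$.

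We have found a limit cut with $Y\subset R$ and with every point of $Y$ within $\gamma$ of $L$. Letting $\gamma\to0$ gives a limit cut with $Y\subset L\cap R$. This is a contradiction.
\end{proof}

A compact metric space of topological dimension $h\ge1$ is a \emph{Cantor manifold} if no subset of dimension at most $h-2$ disconnects it. In particular, it is a continuum. We use two classical facts \cite[Chapters IV and VI]{hw}. The cube $[0,1]^d$ is a $d$-dimensional Cantor manifold. Every compact metric space of finite dimension $h\ge1$ contains an $h$-dimensional Cantor manifold.

\begin{lemma}\label{curve}
Let $q\ge d-1$. There are limit cuts $(L_j,R_j)$ for $j=1,\dots,d-1$ and a continuum contained in $\bigcap_{j<d}(L_j\cap R_j)$.
\end{lemma}

\begin{proof}
Put $Y_0=X$. Suppose that $Y_{j-1}$ is a Cantor manifold of dimension at least $d-j+1\ge2$. Apply Lemma~\ref{split} to $Y_{j-1}$ and $j$, and let $F=Y_{j-1}\cap L_j\cap R_j$.

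If neither side contains $Y_{j-1}$, then $F$ disconnects $Y_{j-1}$. Otherwise $F$ has nonempty relative interior. It then contains the intersection of $Y_{j-1}$ with a small sphere, and that intersection disconnects $Y_{j-1}$.

In both cases $\dim F\ge d-j$. So $F$ contains a Cantor manifold $Y_j$ of dimension at least $d-j$. The required continuum is $Y_{d-1}$.
\end{proof}

If $q=d-1$, then $K$ has finite rank on this continuum. Lemma~\ref{curve} uses only continuity of $k$. Thus, for $d\ge2$, no continuous strictly positive definite kernel, radial or not, is representable by $d-1$ sweeps. To exclude $d$ sweeps we need the next lemma, which is proved in Appendix~\ref{appB}.

\begin{lemma}\label{corr}
Let $d,\nu,k$ be as in Theorem~\ref{main}(c). There are $M\in\mathbb N$ and $\eps_0>0$, depending only on $d$ and $\nu$, with the following property. Let $U,V$ be closed sets, and let $B_i$ be closed balls with radii $\rho_i\to0$. Suppose that
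\begin{enumerate}
\item[(i)] $\operatorname{vol}(U\cap B_i)\ge4^{-d}\operatorname{vol}(B_i)$, and
\item[(ii)] $V\cap B_i$ contains $M$ points with mutual distances at least $\rho_i/(2M)$.
\end{enumerate}
Then for every $h$ there are signed measures $a_1,\dots,a_h$ on $U$ and $b_1,\dots,b_h$ on $V$ such that, for all nonzero $\beta\in\R^h$,
\[
\Bigl\langle\sum_i\beta_ia_i,\sum_i\beta_ib_i\Bigr\rangle_k\ge\eps_0\Bigl\|\sum_i\beta_ia_i\Bigr\|_k\Bigl\|\sum_i\beta_ib_i\Bigr\|_k>0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Suppose that $q=d$. Let $Y$ be the continuum of Lemma~\ref{curve}. Lemma~\ref{split} gives a limit cut $(L_d,R_d)$ whose sides both have interior in $Y$. Every nonempty open subset of a continuum contains a continuum. So there are continua $Y_L\subset Y\cap L_d$ and $Y_R\subset Y\cap R_d$.

Fix $\rho$ smaller than half the diameter of each. Call $z\in Y$ \emph{$L$-rich} if $Y\cap L_d\cap B(z,\rho)$ contains $M$ points with mutual distances at least $\rho/(2M)$. Define \emph{$R$-rich} likewise. Both conditions are closed in $z$.

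By connectedness, $Y$ contains points at distances $\rho/(2M),2\rho/(2M),\dots,\rho$ from any $z\in Y$. At least $M$ of them lie on one side, so $z$ is $L$-rich or $R$-rich. The same argument shows that points of $Y_L$ are $L$-rich and points of $Y_R$ are $R$-rich. Since $Y$ is connected, some $z_\rho\in Y$ is both.

There are $2^d$ sets obtained by choosing one side of each of the $d$ cuts and intersecting the choices. They cover $X$. For small $\rho$, the cube $X$ contains at least a fraction $2^{-d}$ of the ball $B(z_\rho,\rho)$. So one of these sets contains at least a fraction $4^{-d}$ of the ball. Along a sequence $\rho_i\to0$ it is the same set, which we call $U$.

Let $V$ be the intersection of the $d$ opposite sides. The continuum $Y$ lies in both sides of each of the first $d-1$ cuts. Hence $V$ contains $Y\cap L_d$ or $Y\cap R_d$, and Lemma~\ref{corr} applies to $U$ and $V$.

Each $\kappa_j$ has rank at most $r$ on $U\times V$, so $K$ has rank at most $dr$ there. Take $h=dr+1$. Choose a nonzero $\beta$ in the kernel of the matrix $[\langle a_i,b_{i'}\rangle_K]$. Then $a=\sum_i\beta_ia_i$ and $b=\sum_i\beta_ib_i$ satisfy $\langle a,b\rangle_K=0$.

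By \eqref{rel}, the symmetric form $\langle\cdot,\cdot\rangle_K-\langle\cdot,\cdot\rangle_k$ has norm at most $\eps$ with respect to $\|\cdot\|_k$. Therefore
\[
\eps_0\|a\|_k\|b\|_k\le\langle a,b\rangle_k\le\eps\|a\|_k\|b\|_k,
\]
and $\eps\ge\eps_0$.
\end{proof}

\section{Conclusion}

We have determined the reach of recursive accumulation for radial kernels.
\begin{itemize}
\item[(1)] Exact evaluation by finitely many sweeps is confined to exponential polynomials on the line.
\item[(2)] Evaluation with bounded relative error is possible precisely when the spectral density is doubling. Any prescribed relative accuracy is then reached by $d+1$ sweeps.
\item[(3)] For the Laplace and all other Mat\'ern kernels in dimension $d\ge2$, $d$ sweeps cannot reach high accuracy with any fixed number of accumulators.
\item[(4)] When the spectral density is also bounded, the approximating kernel has an exact quasi-linear algorithm for the statistic and its unbiased variance estimator. Its statistic matches the original one in relative mean square for all distributions.
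\end{itemize}
The lower bounds concern sweeps of bounded width, and not arbitrary algorithms. The optimality of $d+1$ is proved for power-law spectral tails. Our constants grow at least exponentially with $d$, and we have not evaluated the algorithm numerically.

\appendix

\section{Proof of Lemma~\ref{poly}}\label{appA}

In the coordinates $z=(x-u)/\sigma$, the closure of $Q(u,\sigma)$ is a product of intervals $[\alpha,\beta]$ with
\[
\Lambda/(2d+2)\le-\alpha\le B\Lambda,\qquad\Lambda/(2d+2)\le\beta\le B\Lambda .
\]
Consider one interval. Let $P$ be the Taylor polynomial of $e^{-z^2}$ at $0$, of degree $p=\lceil C\Lambda^2\rceil\ge4w+1$. On the complex disc of radius $2(B\Lambda+1)$, the function $e^{-z^2}$ has modulus at most $e^{4(B\Lambda+1)^2}$. Cauchy's estimates show that, for $C$ large, all derivatives of $P-e^{-z^2}$ of order at most $2w$ are $O(e^{-\Lambda^2})$ on $[\alpha,\beta]$.

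It follows that the derivatives of $P$ of order at most $2w$ are $O(e^{-c\Lambda^2})$ at $\alpha$ and $\beta$. Let $P_0$ be the Hermite interpolant of these values, of degree at most $4w+1$. Rescaling the interval to $[0,1]$ shows that the derivatives of $P_0$ of order at most $2w$ are $O(\Lambda^{2w}e^{-c\Lambda^2})$ on $[\alpha,\beta]$. The function $(P-P_0)\mathbf 1_{[\alpha,\beta]}$ belongs to $C^{2w}(\R)$.

Define $f_{u,\sigma}$ as the product of these functions over the $d$ coordinates, multiplied by $(2/\pi)^{d/4}\sigma^{-d/2}$.

Inside the cube, the error bound follows from the product rule and from $|z|\le C\Lambda$, after decreasing $c$. Outside the cube, the error is the Gaussian itself and $|z|\ge\Lambda/(2d+2)$, so the bound holds there too. The coefficients depend continuously on the endpoints, which gives measurability. They depend only on the position of the cube relative to $u$ and on $\sigma$, which gives the translation property. \qed

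\section{Proof of Lemma~\ref{corr}}\label{appB}

Let $D=\lceil2\nu\rceil$ and $M=\dim\Pi_D+1$. For compactly supported signed measures that annihilate $\Pi_D$, define
\[
\mathcal E(a,b)=\int\overline{\hat a(\xi)}\,\hat b(\xi)\,|\xi|^{-d-2\nu}\,d\xi,\qquad u_b(x)=\int e^{i\xi\cdot x}\,\hat b(\xi)\,|\xi|^{-d-2\nu}\,d\xi .
\]
Both integrals converge absolutely, because $D+1>2\nu$. Also $\mathcal E(a,b)=\int u_b\,da$.

\paragraph{One scale.}
Let $\mathcal B$ be the family of measures $b$ that annihilate $\Pi_D$, have a weight vector of Euclidean norm one, and are carried by $M$ points of the closed unit ball with mutual distances at least $1/(2M)$. Every such set of $M$ points carries a member of $\mathcal B$. The family is compact, and $b\mapsto u_b$ is continuous in the uniform norm.

The Fourier transform of the regularized power $|\xi|^{-d-2\nu}$ is a multiple of $|x|^{2\nu}$, or of $|x|^{2\nu}\log|x|$ for integer $\nu$, plus a polynomial \cite{gelfand}. Hence $u_b$ is real analytic outside the finite support of $b$. The complement of that support is connected, since $d\ge2$. Moreover, $u_b$ is nonzero and tends to zero at infinity. It therefore cannot agree with a polynomial on a set of positive volume.

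We claim that, for some $c_1=c_1(d,\nu)>0$,
\begin{equation}\label{dist}
\min_{v\in\Pi_D}\int_{U'}(u_b-v)^2\,dx\ge c_1
\end{equation}
for all $b\in\mathcal B$ and all measurable sets $U'$ filling at least a fraction $4^{-d}$ of the unit ball.

Suppose that the left side tends to zero along a sequence. The minimizing polynomials are bounded, by the equivalence of norms on $\Pi_D$. Pass to a subsequence on which $b$ and $v$ converge and $\mathbf 1_{U'}$ converges weakly-$*$ to some $\omega\ge0$. Then $\int\omega>0$ and $\int\omega\,(u_b-v)^2=0$, which is impossible. This proves \eqref{dist}.

For the minimizer $v$, let $a$ be the measure with density $\mathbf 1_{U'}(u_b-v)$. It annihilates $\Pi_D$, and $\mathcal E(a,b)\ge c_1$. Its total variation is bounded, so
\begin{equation}\label{fb}
|\hat a(\xi)|,\ |\hat b(\xi)|\le C\min(1,|\xi|^{D+1}).
\end{equation}
Thus $\mathcal E(a,a)$ and $\mathcal E(b,b)$ are bounded. Consequently,
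\[
\mathcal E(a,b)\ge3\eps_0\sqrt{\mathcal E(a,a)\mathcal E(b,b)}
\]
for some $\eps_0=\eps_0(d,\nu)>0$.

\paragraph{Many scales.}
Rescale $B_i$ to the unit ball and apply this construction to the images of $U\cap B_i$ and of the $M$ points in (ii). Push the measures back to obtain $a_i$ on $U$ and $b_i$ on $V$.

The bound $S(t)\le Ct^{-d-2\nu}$ holds for all $t>0$. By \eqref{spec}, \eqref{fb} and dominated convergence, the three inner products among $a_i,b_i$ equal $c'\rho_i^{2\nu}$ times the corresponding values of $\mathcal E$, up to errors $o(\rho_i^{2\nu})$. Here $c'>0$ is the same for all three. So $\|a_i\|_k$ and $\|b_i\|_k$ have order $\rho_i^\nu$. After normalizing both to one, we have $\langle a_i,b_i\rangle_k\ge2\eps_0$ for large $i$.

Consider two of these normalized measures, at scales $\rho'<\rho$. By \eqref{fb}, their inner product has absolute value at most
\[
\frac{C}{(\rho\rho')^{\nu}}\int_0^\infty\min\bigl(1,(\rho t)^{D+1}\bigr)\min\bigl(1,(\rho't)^{D+1}\bigr)\,\frac{dt}{t^{1+2\nu}}\le C(\rho'/\rho)^\nu .
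\]
Choose $h$ large indices whose scales are sufficiently far apart. The Gram matrices of the $a_i$ and of the $b_i$ are then arbitrarily close to the identity. The matrix $[\langle a_i,b_{i'}\rangle_k]$ is arbitrarily close to a diagonal matrix with entries at least $2\eps_0$. This gives the stated inequality. \qed

\end{document}
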